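\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref,enumitem,bm}
\usepackage[margin=28mm]{geometry}

\newcommand{\vp}{\varphi}
\newcommand{\si}{\sigma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\bt}{\bm{\tau}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pdnu}{\partial_{\bm n}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{remark}[lem]{Remark}
\numberwithin{equation}{section}

\title{The number of treatment cycles in sparse optimal control\\ of a phase field tumour model with mechanical effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
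We study the sparse optimal control problem of Garcke, Lam and Signori for a Cahn--Hilliard tumour model coupled to elasticity and a nutrient. Their sparsity theorem identifies the drug-free times with a sublevel set of a switching function. We show that under its hypotheses this can be any closed set. For analytic nonlinearities, data that are analytic in time, and regular stresses, we prove that a single drug is administered in locally finitely many cycles. No transversality or second-order condition is needed. The same holds for two drugs that never switch simultaneously. Under explicit margin conditions, the number of cycles is bounded uniformly over all stationary controls and locally uniformly in the weights of the cost. Simultaneous switching is a real obstruction: we construct a strictly convex problem with time-independent data in which the onset of one drug triggers infinitely many pulses of the other.
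\end{abstract}

\section{Introduction}
Chemotherapy is given in cycles, with pauses in which healthy tissue can recover. A dosage computed by optimal control can be read as such a protocol only if it is switched on and off finitely often. An $L^1$-term in the cost makes the dosage vanish somewhere, but it does not charge for switching. It is therefore not clear that it produces cycles.

We examine this question for the model of Garcke, Lam and Signori \cite{GLS1,GLS2}. Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded domain whose boundary $\Gamma$ is divided into parts $\Gamma_D$ and $\Gamma_N$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The phase field $\vp$, chemical potential $\mu$, nutrient $\si$ and displacement $\bm u$ solve
\begin{subequations}\label{state}
\begin{alignat}{2}
&\vp_t=\Delta\mu+\lambda_p\si f(\vp)g(\bt)-(\lambda_a+w_2)k(\vp)&\quad&\text{in }Q,\\
&\mu=-\Delta\vp+\Psi'(\vp)-\chi\si-\bt:\E^*&&\text{in }Q,\\
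&\beta\si_t=\Delta\si-h(\vp)(\lambda_c\si-w_3)+B(\si_c-\si)&&\text{in }Q,\\
&\operatorname{div}\bt=\bm0,\qquad \bt=\CC(\E(\bm u)-\bar\E-\vp\E^*)&&\text{in }Q,\\
&\pdnu\vp=\pdnu\mu=0,\qquad\pdnu\si+\kappa(\si-w_1)=0&&\text{on }\Sigma,
\end{alignat}
\end{subequations}
with $\bm u=\bm0$ on $\Gamma_D$, $\bt\bm n=\bm g$ on $\Gamma_N$, $\vp(0)=\vp_0$ and $\beta\si(0)=\beta\si_0$. Here $\E(\bm u)$ is the symmetric gradient and $\bt$ is the stress. The controls are the boundary supply $w_1(x,t)$, the cytotoxic drug $w_2(t)\in[0,\overline w_2]$ and the antiangiogenic drug $w_3(t)\in[0,\overline w_3]$. The cost is
\begin{equation}\label{cost}
\begin{aligned}
J={}&\frac{\alpha_\Omega}2\|\vp(T)-\vp_\Omega\|_{L^2(\Omega)}^2+\frac{\alpha_Q}2\|\vp-\vp_Q\|_{L^2(Q)}^2+\frac{\alpha_\E}2\int_Qn(x,\vp)|\bt|^2\\
&+\frac{\gamma_1}2\|w_1\|^2_{L^2(\Sigma)}+\sum_{i=2,3}\Big(\frac{\gamma_i}2\|w_i\|_{L^2(0,T)}^2+\gamma_{i+2}\|w_i\|_{L^1(0,T)}\Big).
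\end{aligned}
\end{equation}

The main theorem of \cite{GLS2} states that an optimal control satisfies
\begin{equation}\label{old}
w_i(t)=0\quad\Longleftrightarrow\quad\rho_i(t)\le\gamma_{i+2}\qquad\text{for a.e. }t,\quad i=2,3,
\end{equation}
where the switching function $\rho_i$ is built from the state and the adjoint state. Characterisations of this type, and second-order sufficient conditions, are known for related Cahn--Hilliard systems \cite{CRS,CS,ST1,ST2}. They do not describe the sublevel set itself.

The closest result that does is due to Tr\"oltzsch and Wachsmuth \cite{TW}. For sparse boundary control of the one-dimensional heat equation with a terminal cost, they show that switching times can accumulate only at $T$. Christof \cite{Ch} constructs a bang-bang control with infinitely many switching times, and \cite{QWY} bounds their number for time optimal control of coupled heat equations. In these linear problems the adjoint solves a homogeneous equation, so it is analytic in time whatever the control is. For \eqref{state} the adjoint equation contains the state, which inherits every kink of the control, and this argument is unavailable. In other nonlinear problems a finite number of arcs is assumed \cite{ABK}, or deduced from an assumed transversality \cite[Cor.~5.5]{ED}. For ordinary differential equations, bounds on the number of switchings go back to Sussmann \cite{Su}; see \cite{Sh} for bounds that are uniform in parameters.

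Our goal is to strengthen \eqref{old} to a statement about cycles. Under the additional assumptions (B1)--(B3) below we prove the following for all stationary controls, and hence for all optimal ones.
\begin{itemize}
\item The switching times of one drug can accumulate in $(0,T)$ only at an isolated switching time of the other. In particular, a single drug has locally finitely many cycles (Theorem~\ref{thm:structure} and Corollary~\ref{cor:finite}).
\item If the two drugs are not close to switching at the same time, and the switching function is not close to being identically a threshold, the number of cycles in a compact time interval has a uniform bound (Theorem~\ref{thm:uniform}). Corollary~\ref{cor:ends} extends the bound to $[0,T]$.
\item Accumulation at a common switching time does occur (Theorem~\ref{thm:zeno}).
\end{itemize}
Analyticity of the data in time cannot be weakened to $C^\infty$ (Proposition~\ref{prop:closed}). We do not treat boundary supplies that are not analytic in time, nor stress singularities at a junction of $\Gamma_D$ and $\Gamma_N$.

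The main tool is a strong unique continuation property in time for the switching functions. Its outline follows Hartman and Wintner \cite{HW}: expand at a zero, then exclude zeros of infinite order by estimates with Carleman's power weights. Here only the switching function is flat, and the solution is not. We therefore prove a weighted estimate for Taylor remainders that is uniform in their order, and combine it with the classical method of majorants. The estimate gains half a power of the generator, which is exactly what the term $\Delta\Psi'(\vp)$ costs. The uniform bound comes from a blow-up argument: a zero of order $m$ splits into at most $m$ zeros under perturbation, although the switching functions need not be $C^m$.

Section~\ref{sec:pre} contains the assumptions and the results we use from \cite{GLS2}. Section~\ref{sec:switch} describes the switching times, Section~\ref{sec:uniform} bounds their number, and Section~\ref{sec:sharp} gives the counterexamples.

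\section{Mathematical setting and previous results}\label{sec:pre}
\subsection{Notation and useful preliminaries}
We write $L^a$, $H^s$ for the usual spaces over $\Omega$, and $(\cdot,\cdot)$, $(\cdot,\cdot)_\Gamma$ for the inner products of $L^2$, $L^2(\Gamma)$. Let $A=I-\Delta$ with Neumann conditions, and let $H_s=D(A^{s/2})$, $s\in\R$, be its Hilbert scale. Thus $H_1=H^1$, $H_{-1}=(H^1)'$ and $H_2=\{v\in H^2:\pdnu v=0\}$. We have $H^1\subset L^6$, $L^{6/5}\subset H_{-1}$ and $H_s\subset L^\infty$ for $s>3/2$. Multiplication by an element of $H^2$ is bounded on $H^1$ and on $H_{-1}$.

By Korn's inequality the elasticity system can be solved for given $\vp$. This gives
\[
\bt=\bt_0+\LL\vp,
\]
with $\bt_0\in(L^2)^{d\times d}$ and a bounded linear operator $\LL:L^2\to(L^2)^{d\times d}$, both independent of time.

Evolution equations are understood coordinatewise in an eigenbasis. We use the following standard consequence of the variation of constants formula.
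\begin{enumerate}[label=(S)]
\item Let $\mathcal A\ge1$ be self-adjoint with compact resolvent on a Hilbert space $X$. Let $y\in L^\infty_{\rm loc}(0,T;X)$ satisfy $\pm y'+\mathcal Ay\in L^a_{\rm loc}(0,T;X)$, where $1<a\le\infty$. Then $y$ is locally H\"older continuous in $D(\mathcal A^\theta)$ for $\theta<1-1/a$, with corresponding local bounds.
\end{enumerate}

\subsection{Assumptions and previous results}
We keep the setting of \cite{GLS2}.
\begin{enumerate}[label=(A\arabic*)]
\item $\Omega$ is convex or $C^{1,1}$, and $\Gamma_D$, $\Gamma_N$ are relatively open with positive measure. The constants $\beta,B,\kappa,\chi,\lambda_a,\lambda_p,\lambda_c,\si_c$ are non-negative, with $B+\kappa>0$ if $\beta=0$. The tensors $\CC,\bar\E,\E^*$ are constant and symmetric, $\CC$ is positive definite, and $\bm g\in L^2(\Gamma_N)^d$.
\item $\Psi=\Psi_1+\Psi_2\ge0$, where $\Psi_1,\Psi_2\in C^3(\R)$, $\Psi_1\ge0$ is convex, $\Psi_2''$ is bounded and $|\Psi_1'''(s)|+|\Psi'''(s)|\le C(1+|s|)$.
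\item $f,g,h,k\in C^2\cap W^{2,\infty}$ and $h\ge0$. The Carath\'eodory function $n\ge0$ is $C^1$ in its second variable, and $n$ and $n'=\partial_\vp n$ are bounded.
\item The admissible controls satisfy $\underline w_1\le w_1\le\overline w_1$ and $0\le w_i\le\overline w_i$, $i=2,3$. Here $\underline w_1\le\overline w_1$ belong to $L^\infty(\Sigma)$ and $\overline w_2,\overline w_3\ge0$ are constants. The weights in \eqref{cost} are non-negative, and $\gamma_2,\dots,\gamma_5>0$.
\item $\vp_0\in H^1$, $\vp_\Omega\in L^2$, $\vp_Q\in L^2(Q)$, and $\si_0\ge0$ is bounded as in \cite[(A5)]{GLS2}.
\end{enumerate}
We speak of \emph{monotherapy} if $\overline w_2=0$ or $\overline w_3=0$. With the displacement eliminated, the adjoint system reads
\begin{equation}\label{adj}
\begin{gathered}
-p_t-\Delta q=\mathcal G,\qquad q=-\Delta p,\\
-\beta r_t-\Delta r+(B+\lambda_ch(\vp))r=\lambda_pf(\vp)g(\bt)p+\chi q,
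\end{gathered}
\end{equation}
with $\pdnu p=\pdnu q=\pdnu r+\kappa r=0$ on $\Sigma$, $p(T)=\alpha_\Omega(\vp(T)-\vp_\Omega)$, $\beta r(T)=0$, and
\begin{align*}
\mathcal G={}&-\Psi''(\vp)q+\LL^*\big(q\E^*+\lambda_p\si f(\vp)g'(\bt)p+\alpha_\E n(\cdot,\vp)\bt\big)+\lambda_p\si f'(\vp)g(\bt)p\\
&-(\lambda_a+w_2)k'(\vp)p-h'(\vp)(\lambda_c\si-w_3)r+\alpha_Q(\vp-\vp_Q)+\tfrac{\alpha_\E}2n'(\cdot,\vp)\,\bt:\bt.
\end{align*}
This is the transpose of the linearised system in \cite[Sec.~4.1]{GLS2}. (In the arXiv version of \cite{GLS2} one term with $g'$ is printed with the opposite sign. No estimate depends on that sign.) The switching functions are
\[
\rho_2(t)=\int_\Omega k(\vp)p\,dx,\qquad\rho_3(t)=-\int_\Omega h(\vp)r\,dx.
\]

\begin{thm}[{\cite[Thms.~1--3, 6, 7]{GLS2}}]\label{thm:GLS}
Assume {\rm(A1)--(A5)}. For every admissible control, \eqref{state} and \eqref{adj} have unique weak solutions, and
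\begin{gather*}
\vp\in H^1(0,T;H_{-1})\cap L^\infty(0,T;H^1)\cap L^2(0,T;H_2),\qquad \mu,\si,r\in L^2(0,T;H^1),\\
p\in H^1(0,T;H_{-2})\cap L^\infty(0,T;L^2)\cap L^2(0,T;H_2),\\
\beta\si,\ \beta r\in H^1(0,T;H_{-1})\cap L^\infty(0,T;L^2).
\end{gather*}
These norms are bounded uniformly for admissible controls and bounded weights. Optimal controls exist, and each of them satisfies, for a.e.~$t$,
\begin{equation}\label{proj}
w_i(t)=\PP_{[0,\overline w_i]}\Big(\frac{\rho_i(t)-\gamma_{i+2}}{\gamma_i}\Big),\qquad i=2,3,
\end{equation}
where $\PP_{[a,b]}$ is the projection onto $[a,b]$.
\end{thm}

We call an admissible control \emph{stationary} if it satisfies \eqref{proj}. Our additional assumptions are the following.
\begin{enumerate}[label=(B\arabic*)]
\item $\Psi,f,g,h,k$ are real analytic. Every compact interval has a complex neighbourhood to which the functions $n(x,\cdot)$ extend holomorphically, with a bound independent of $x$.
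\item The entries of $\bt_0$ belong to $H^1\cap L^\infty$, and $\LL$ is bounded from $H^1$ to $(H^1)^{d\times d}$ and from $H_2$ to $(L^\infty)^{d\times d}$.
\item The maps $t\mapsto\vp_Q(t)\in L^2$ and $t\mapsto\kappa w_1(t)\in L^2(\Gamma)$ are real analytic in $(0,T)$.
\end{enumerate}

\begin{remark}
The quartic potential and the response $g(\bt)=(1+|\bt|^2)^{-1/2}$ of \cite{GLS2} satisfy {\rm(B1)}, and so does the characteristic function $n$ of a subregion. Assumption {\rm(B2)} holds if $\Gamma$ is $C^3$, $\overline{\Gamma_D}\cap\overline{\Gamma_N}=\emptyset$ and $\bm g\in H^{3/2}(\Gamma_N)^d$, as for tissue around a rigid inclusion. Indeed, $\vp\in H^s$ then gives $\bm u\in H^{s+1}$ for $s=1,2$, by \cite[Thms.~4.16, 4.18]{McL}. The condition on $w_1$ is void for $\kappa=0$. It also holds if the supply is prescribed and analytic in time, or if it rests on such a bound. No analyticity in $x$ is required.
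\end{remark}

\section{Switching times of stationary controls}\label{sec:switch}
By Lemma~\ref{lem:model} below, $\rho_i$ and $w_i$ have continuous representatives on $(0,T)$, which we use throughout. Define the thresholds and the threshold times by
\[
\Theta_i=\{\gamma_{i+2},\ \gamma_{i+2}+\gamma_i\overline w_i\},\qquad Z_i=\{t\in(0,T):\rho_i(t)\in\Theta_i\},
\]
with $\Theta_i=\emptyset$ if $\overline w_i=0$. The set $\Sw_i\subset Z_i$ of \emph{switching times} is the union of the boundaries of $\{w_i=0\}$ and $\{w_i=\overline w_i\}$ in $(0,T)$. A \emph{cycle} is a component of $\{w_i>0\}$. We write $i'=5-i$ for the index of the other drug.

\begin{thm}\label{thm:structure}
Under {\rm(A1)--(A5)} and {\rm(B1)--(B3)}, every stationary control has the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item The functions $\rho_2,\rho_3,w_2,w_3$ are analytic in $(0,T)\setminus(\Sw_2\cup\Sw_3)$.
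\item Let $t_0\in Z_i\setminus\Sw_{i'}$ and $\rho=\rho_i$, or let $t_0\in Z_2\cap Z_3$ and $\rho=(\rho_2,\rho_3)$. Then either $\rho$ is constant near $t_0$, or there are an integer $m\ge1$ and $c\ne0$ such that
\begin{equation}\label{order}
\rho(t)=\rho(t_0)+c\,(t-t_0)^m+O(|t-t_0|^{m+1/4}).
\end{equation}
\item Every accumulation point of $\Sw_i$ in $(0,T)$ is an isolated point of $\Sw_{i'}$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:finite}
If $\Sw_2\cap\Sw_3=\emptyset$, then every compact subinterval of $(0,T)$ meets finitely many cycles. If $Z_2\cap Z_3=\emptyset$, then for each $i$ either $Z_i=(0,T)$, or $Z_i$ is locally finite in $(0,T)$ and $\rho_i$ satisfies \eqref{order} at each of its points. Both hypotheses hold for monotherapy.
\end{cor}

Thus, for monotherapy with $\rho_i\not\equiv\gamma_{i+2}$, the inequality in \eqref{old} is strict outside a locally finite set. We first rewrite the optimality system, then prove two auxiliary lemmas, and finally establish unique continuation.

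\subsection{The optimality system as an evolution equation}
Let $H$ be a real Hilbert space. Let $\Lambda$ be self-adjoint on $H$, with compact resolvent and $|\Lambda|\ge1$. Its eigenvalues may have both signs. Put
\[
V=D(|\Lambda|^{1/2}),\qquad W=D(|\Lambda|^{3/4}).
\]
We call a map from $\R^a\times W$ to a Banach space \emph{tame} if, near each point, it has a bounded holomorphic extension to a complex ball of $\R^a\times W$, and this extension is Lipschitz for the weaker norm of $\R^a\times V$.

\begin{lem}\label{lem:model}
There are such $H$ and $\Lambda$, and tame maps $\mathcal F:(0,T)\times\R^2\times W\to H$ and $N_2,N_3:W\to\R$, with the following property. The state and adjoint state of a stationary control define $z\in C((0,T);W)$ with
\begin{equation}\label{evol}
z'+\Lambda z=\mathcal F(t,w_2(t),w_3(t),z),\qquad\rho_i(t)=N_i(z(t)).
\end{equation}
The weights enter $\mathcal F$ affinely and do not enter $N_i$. For fixed $w_1$ and bounded weights, the functions $z$ form a precompact set in $C(K;W)$ for every compact interval $K\subset(0,T)$.
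\end{lem}

\begin{proof}
\emph{Reformulation.} Define $A_\kappa:H^1\to H_{-1}$ by
$\langle A_\kappa v,\zeta\rangle=(\nabla v,\nabla\zeta)+(1+\beta)(v,\zeta)+\kappa(v,\zeta)_\Gamma$.
Let $\si_\Gamma(t)=A_\kappa^{-1}(\kappa w_1(t),\cdot)_\Gamma$, which is analytic with values in $H^1$, and put $\tilde\si=\si-\si_\Gamma$. With $\Delta=I-A$ we have
\begin{subequations}\label{four}
\begin{align}
\vp_t+A^2\vp&=\Delta\big(\Psi'(\vp)-2\vp-\chi\si-\bt:\E^*\big)+\vp\notag\\
&\qquad+\lambda_p\si f(\vp)g(\bt)-(\lambda_a+w_2)k(\vp),\label{f1}\\
-p_t+A^2p&=2q+p+\mathcal G,\label{f2}\\
\beta\tilde\si_t+A_\kappa\tilde\si&=(1+\beta-B-\lambda_ch(\vp))\si+w_3h(\vp)+B\si_c-\beta\si_\Gamma',\label{f3}\\
-\beta r_t+A_\kappa r&=(1+\beta-B-\lambda_ch(\vp))r+\lambda_pf(\vp)g(\bt)p+\chi q.\label{f4}
\end{align}
\end{subequations}
For $\beta>0$ take $z=(\vp,p,\tilde\si,r)$ and $\Lambda=\operatorname{diag}(A^2,-A^2,A_\kappa/\beta,-A_\kappa/\beta)$ on $H=H_{-1}\times H_{-1}\times L^2\times H_{-1}$. The last factor carries the inner product induced by $A_\kappa^{-1}$. Then
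\[
V=H^1\times H^1\times H^1\times L^2,\qquad W\subset H_2\times H_2\times H^1\times L^2.
\]
For $\beta=0$ we keep only the first two components.

\emph{Tameness.} Let $\vp,\hat\vp$ range over a small complex ball of $H_2$ with real centre. By (B1), $\Psi'(\vp)$ and $\Psi''(\vp)$ are bounded and holomorphic with values in $H^2$. They are Lipschitz from $H^1$ to $H^1$, because their derivatives are multiplications by bounded elements of $H^2$. Together with (B2), this handles the first term of \eqref{f1}. It also handles $\Psi''(\vp)q$. Indeed, in
\[
\Psi''(\vp)(q-\hat q)+(\Psi''(\vp)-\Psi''(\hat\vp))\hat q
\]
we have $\|q-\hat q\|_{H_{-1}}\le\|p-\hat p\|_{H^1}$, and $\hat q$ is bounded in $L^2$. By (B2) and duality, $\LL^*$ is bounded from $(H_{-1})^{d\times d}$ to $H_{-1}$. This covers the terms that are linear in $q$.

Let $\mathsf a(\vp)$ be any product of the functions $f,f',h,h',k,k',n,n'$ of $\vp$ and of entries of $\bt,g(\bt),g'(\bt)$. By (B1) and (B2), $\mathsf a$ is bounded and holomorphic with values in $L^\infty$, and
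\[
\|\mathsf a(\vp)-\mathsf a(\hat\vp)\|_{L^6}\le C\|\vp-\hat\vp\|_{H^1}.
\]
Up to scalar factors and an application of $\LL^*$, each remaining nonlinear term is $\mathsf a(\vp)$ times one of $1,\si,p,r,\si p,\si r$. Such terms are tame with values in $H_{-1}$, since $L^6\cdot L^6\cdot L^2\subset L^{6/5}$. In \eqref{f3} only $1$ and $\si$ occur, and $L^6\cdot L^6\subset L^2$. The same bounds apply to $N_2$ and $N_3$.

If $\beta=0$, the operator $A_\kappa-1+B+\lambda_ch(\vp):H^1\to H_{-1}$ is coercive for real $\vp$, by (A1) and (A3). Its inverse is holomorphic on a small complex ball, and Lipschitz there for the $L^6$-norm of $\vp$. Hence $\si$ is a tame function of $(t,w_3,\vp)$ and $r$ is a tame function of $(\vp,p)$, both with values in $H^1$. We substitute these functions.

\emph{Regularity.} All bounds in this step are local in $(0,T)$, and we start from Theorem~\ref{thm:GLS}. First, $\si$ is bounded in $H^1$. This follows from (S) and \eqref{f3} if $\beta>0$, and from coercivity if $\beta=0$. Since $\Psi'$ grows at most cubically, the right-hand side of \eqref{f1} is bounded in $H_{-2}$. By (S), $\vp$ is bounded in $H_{7/4}\subset L^\infty$. The right-hand side of \eqref{f1} is then bounded in $H_{-1}$, so $\vp$ is bounded in $H_2$ and $\bt$ in $H^1\cap L^\infty$.

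Now the right-hand side of \eqref{f2} lies in $L^2_{\rm loc}(0,T;L^2)$, so $p$ is bounded in $H^1$. Next, $r$ is bounded in $L^2$, by Theorem~\ref{thm:GLS} if $\beta>0$ and by coercivity if $\beta=0$. The product estimates above now show that $z'+\Lambda z$ is bounded in $H$. By (S), $z$ is H\"older continuous in $D(|\Lambda|^{7/8})$. All these bounds are uniform for bounded weights, and the Arzel\`a--Ascoli theorem gives the precompactness.
\end{proof}

\subsection{Holomorphic comparison solutions}
We now consider the following abstract situation near $t=0$. The maps $F$ and $N$ are tame, with values in $H$ and in a Euclidean space. The functions $z$ and $e$ are continuous, with values in $W$ and in $H$, and
\begin{equation}\label{abs}
z'+\Lambda z=F(t,z)+e(t),\qquad\|e(t)\|_H\le L|u(t)|,\qquad u(t):=N(z(t)).
\end{equation}
Put $\omega(a,R)=\max_{|t-a|\le R}|u(t)|$ and $D(a,R)=\{t\in\mathbb C:|\operatorname{Re}t-a|+|\operatorname{Im}t|\le R\}$. The set $D(a,R)$ contains the disc of radius $R/2$ about $a$.

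\begin{lem}\label{lem:frozen}
There are $\delta,C>0$ such that for $|a|\le\delta$ and $0<R\le\delta$ there is a continuous function $\zeta_{a,R}$ on $D(a,R)$, holomorphic in the interior, with
\begin{alignat}{2}
\|z-\zeta_{a,R}\|_W&\le CR^{1/4}\omega(a,R)&\quad&\text{on }[a-R,a+R],\label{fr1}\\
\|\zeta_{a,R/2}-\zeta_{a,R}\|_W&\le CR^{1/4}\omega(a,R)&&\text{on }D(a,R/2).\label{fr2}
\end{alignat}
It is real for real $t$. Its values lie in a fixed complex ball about $z(0)$ on which $N$ is holomorphic, bounded and Lipschitz.
\end{lem}

\begin{proof}
Choose $\eps>0$ so that $F$ and $N$ are holomorphic, bounded and Lipschitz for $|t|\le\eps$, $\|\zeta-z(0)\|_W\le\eps$. Let $\Pi_\pm$ be the projections onto the positive and negative spectral subspaces of $\Lambda$. Put $t_+=a-R$ and $t_-=a+R$. For $t\in D(a,R)$ consider
\begin{equation}\label{fix}
\zeta(t)=\sum_\pm\Big(e^{-(t-t_\pm)\Lambda}\Pi_\pm z(t_\pm)+\int_{t_\pm}^te^{-(t-s)\Lambda}\Pi_\pm F(s,\zeta(s))\,ds\Big),
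\end{equation}
with integrals along segments. Only the operators $e^{-s|\Lambda|}$ with $|\arg s|\le\pi/4$ occur. They are strongly continuous contractions on $W$, and their norm from $H$ to $W$ is at most $C|s|^{-3/4}$.

For small $\delta$, the sum of the two terms containing $z(t_\pm)$ is within $\eps/2$ of $z(0)$. The integrals have norm and Lipschitz constant at most $CR^{1/4}$. The contraction principle gives a holomorphic solution $\zeta_{a,R}$ with values in the $\eps$-ball.

On the real interval, $z$ solves \eqref{fix} with $F+e$ in place of $F$. Subtracting gives \eqref{fr1}. The restriction of $\zeta_{a,R}$ to $D(a,R/2)$ solves \eqref{fix} for the radius $R/2$, with its own values at $a\pm R/2$ in place of those of $z$. Subtracting and using \eqref{fr1} gives \eqref{fr2}.
\end{proof}

\subsection{A weighted estimate for Taylor remainders}
For $0<\delta\le1$ write
\[
\|v\|_*^2=\int_{-\delta}^\delta|v|^2|t|^{-1/2}\,dt,\qquad[v]^2=|v(-\delta)|^2+|v(\delta)|^2+\int_{\delta/2<|t|<\delta}|v|^2\,dt.
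\]

\begin{lem}\label{lem:carl}
Let $\nu\ge1$ be an integer and $\lambda\in\R$ with $|\lambda|\ge1$. Let $v,\psi\in C[-\delta,\delta]$, with $v$ of class $C^1$ away from $0$ and
\begin{equation}\label{ode}
tv'+(\nu+\lambda t)v=t\psi+\nu v(0).
\end{equation}
Then, with an absolute constant $C$ and a constant $C_\delta$ depending only on $\delta$,
\begin{align}
|\lambda|^{3/4}|v(0)|&\le C\|\psi\|_*+C_\delta|\lambda|^{3/4}[v],\label{c1}\\
|\lambda|^{1/2}\|v\|_*&\le C\delta^{1/4}\|\psi\|_*+C_\delta|\lambda|^{3/4}[v].\label{c2}
\end{align}
\end{lem}

\begin{proof}
After the reflection $t\mapsto-t$ we may assume $\lambda\ge1$.

\emph{Proof of \eqref{c1}.} Suppose $\lambda\delta\le2\nu$. Test \eqref{ode} with $\delta^{-1}\xi(t/\delta)$, where $\xi\in C_c^1(\frac12,1)$ is fixed and has integral one. This gives $\nu|v(0)|\le C_\delta\nu[v]+C\delta^{3/4}\|\psi\|_*$. Since $(\lambda\delta)^{3/4}\le2\nu$, we obtain \eqref{c1}.

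Suppose $\lambda\delta>2\nu$. Multiply \eqref{ode} by $t^{\nu-1}e^{\lambda t}$ and integrate over $(-\delta,0)$. With $Y=\nu\int_0^\delta s^{\nu-1}e^{-\lambda s}ds$ we get
\[
Y|v(0)|\le\delta^\nu e^{-\lambda\delta}|v(-\delta)|+\|\psi\|_*\Big(\int_0^\infty s^{2\nu+1/2}e^{-2\lambda s}\,ds\Big)^{1/2}.
\]
Clearly $Y\ge\delta^\nu e^{-\lambda\delta}$. Also $Y\ge\frac12\nu!\lambda^{-\nu}$, because $\int_\delta^\infty s^{\nu-1}e^{-\lambda s}ds\le\delta^{-1}\nu!\lambda^{-\nu-1}$. By the Cauchy--Schwarz inequality and $\binom{2\nu}{\nu}\le4^\nu(2\nu+1)^{-1/2}$, the integral in the display is at most
\[
(2\nu)!\,(2\nu+1)^{1/2}(2\lambda)^{-2\nu-3/2}\le(\nu!)^2\lambda^{-2\nu-3/2}.
\]
Hence $|v(0)|\le|v(-\delta)|+2\lambda^{-3/4}\|\psi\|_*$.

\emph{Proof of \eqref{c2}.} Put $a=\nu+\lambda t$ and $b=a/(a^2+\nu)$, so that $|b|\le\frac12$. Test \eqref{ode} with $bv|t|^{-1/2}$ and integrate by parts. No boundary term arises at $0$, and
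\[
\int_{-\delta}^\delta\Big(ab-\frac b4-\frac{tb'}2\Big)v^2|t|^{-1/2}\,dt\le\|b\,(t\psi+\nu v(0))\|_*\|v\|_*+[v]^2.
\]
With $x=a/\sqrt\nu$ we compute
\[
(1+x^2)^2\Big(ab-\frac b4-\frac{tb'}2\Big)=x^4+\frac{x^2}2+\frac12+\frac{x^3-3x}{4\sqrt\nu}\ge\frac{7x^4+1}8\ge\frac{(1+x^2)^2}{16},
\]
using $2|x|^3\le x^4+x^2$ and $2|x|\le x^2+1$. Therefore
\begin{equation}\label{c3}
\|v\|_*\le16\|tb\psi\|_*+16\nu|v(0)|\,\|b\|_*+4[v].
\end{equation}
We have $\lambda t^2b^2\le|t|\,|a-\nu|/(a^2+\nu)\le\frac32\delta$. We claim that also $\nu\|b\|_*\le C(\lambda\delta)^{1/4}$. If $\lambda\delta\le\nu/2$, this follows from $|b|\le2/\nu$ and $\lambda\ge1$. Otherwise, splitting the integral at $|s|=\nu/2$,
\[
\nu^2\|b\|_*^2\le\frac{\nu^2}{\lambda^{1/2}}\int_\R\frac{|s|^{-1/2}\,ds}{(s+\nu)^2+\nu}\le\frac{C\nu}{\lambda^{1/2}}\le C\delta\lambda^{1/2}.
\]
Multiplying \eqref{c3} by $\lambda^{1/2}$ and inserting \eqref{c1} gives \eqref{c2}.
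\end{proof}

\subsection{Unique continuation}
\begin{prop}\label{prop:ucp}
Assume \eqref{abs} and $u(0)=0$. Then one of the following holds.
\begin{enumerate}[label={\rm(\alph*)}]
\item $u(t)=ct^m+O(|t|^{m+1/4})$ for some integer $m\ge1$ and some $c\ne0$.
\item Near $0$, the function $z$ is analytic with values in $W$, and $u$ vanishes identically.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: expansions.} Let $\theta>0$ be a non-integer, and suppose $\omega(0,R)=O(R^{\theta-1/4})$. We claim that
\begin{equation}\label{expand}
z(t)=P(t)+O(|t|^\theta)\quad\text{in }W,
\end{equation}
with a polynomial $P$ of degree at most $l=\lfloor\theta\rfloor$. Put $R_j=2^{-j}\delta$ and $D_j=\zeta_{0,R_{j+1}}-\zeta_{0,R_j}$. By \eqref{fr2}, $\|D_j\|_W\le CR_j^\theta$ on the disc of radius $R_j/4$. Let $\mathcal T$ denote the Taylor polynomial of degree $l$ at $0$. By Cauchy's estimates, the series $P=\mathcal T\zeta_{0,\delta}+\sum_j\mathcal TD_j$ converges. For $R_{J+1}<8|t|\le R_J$, these estimates and \eqref{fr1} give
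\[
\|z(t)-P(t)\|_W\le C|t|^\theta+C\sum_{j<J}R_j^\theta\Big(\frac{|t|}{R_j}\Big)^{l+1}+C\sum_{j\ge J}R_j^\theta\Big(\frac{|t|}{R_j}\Big)^l\le C|t|^\theta.
\]
This proves \eqref{expand}. Since $N$ is analytic, $u$ has an expansion of the same form.

We apply this for $\theta=\frac18,\frac38,\frac58,\dots$. The first application is allowed because $u$ is bounded. The next one is allowed whenever the polynomial in the expansion of $u$ is zero. If a non-zero polynomial appears, then $u=ct^m+o(|t|^m)$ with $c\neq0$, and one more application with $\theta=m+\frac14$ gives (a). Otherwise $u$ and $e$ vanish to infinite order at $0$, and $z$ has a full asymptotic expansion $\sum_\nu z_\nu t^\nu$ in $W$. We show that (b) holds in this case.

\emph{Step 2: linear estimates.} For a continuous function $y$ with asymptotic expansion $\sum y_\nu t^\nu$, put
\[
y^{[\nu]}(t)=t^{-\nu}\Big(y(t)-\sum_{j<\nu}y_jt^j\Big),\qquad y^{[\nu]}(0)=y_\nu.
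\]
From now on $y(t)=(t,z(t)-z_0)$. The norms of $\R\times V$ and $\R\times W$ are denoted like those of $V$ and $W$. For a new $\delta\in(0,1]$, chosen below, set
\[
A_\nu=\big\|\,\|y^{[\nu]}\|_V\big\|_*,\qquad B_\nu=\max_{\delta/2\le|t|\le\delta}\|y^{[\nu]}(t)\|_W,\qquad a_\nu=A_\nu+B_\nu+\|y_\nu\|_W.
\]
These numbers are finite. Let $\nu\ge2$. From $y^{[\nu]}=(y^{[\nu-1]}-y_{\nu-1})/t$ we get $B_\nu\le2a_{\nu-1}/\delta$.

The function $\Phi=F(t,z)+e$ has a full expansion in $H$. Integrating each coordinate of \eqref{abs} shows that $(j+1)z_{j+1}+\Lambda z_j=\Phi_j$ coordinatewise. Hence
\[
(t^\nu z^{[\nu]})'+\Lambda t^\nu z^{[\nu]}=t^\nu\Phi^{[\nu]}+\nu z_\nu t^{\nu-1}.
\]
So the coordinates of $z^{[\nu]}$ and $\Phi^{[\nu]}$ satisfy \eqref{ode}. We square \eqref{c1} and \eqref{c2} and sum over the eigenbasis. With $X_\nu=\big\|\,\|\Phi^{[\nu]}\|_H\big\|_*$ this yields
\begin{equation}\label{lin}
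\|y_\nu\|_W\le CX_\nu+C_\delta a_{\nu-1},\qquad A_\nu\le C\delta^{1/4}X_\nu+C_\delta a_{\nu-1}.
\end{equation}

\emph{Step 3: nonlinear estimates.} Expand $G=(F,N)$ about $(0,z_0)$ as $\sum_lG_l(y,\dots,y)$, with symmetric $l$-linear maps $G_l$. Tameness gives $\|DG(\cdot)\xi\|\le C\|\xi\|_V$ on a complex ball. By Cauchy's estimates there is $M$ such that
\[
\|G_l(\xi_1,\dots,\xi_l)\|\le M^l\|\xi_i\|_V\prod_{j\ne i}\|\xi_j\|_W\qquad\text{for all }1\le i\le l.
\]
Take $\delta$ so small that $M\|y\|_W\le\frac12$ on $[-\delta,\delta]$. For any bilinear product we have $(y\hat y)^{[\nu]}=y^{[\nu]}\hat y+\sum_{j<\nu}y_j\hat y^{[\nu-j]}$. Iterating this identity and using $y_0=0$ gives
\[
G_l(y,\dots,y)^{[\nu]}=\sum_{i=1}^{\min(l,\nu)}\ \sum_{\substack{j_1+\dots+j_i=\nu\\ j_1,\dots,j_i\ge1}}G_l\big(y_{j_1},\dots,y_{j_{i-1}},y^{[j_i]},y,\dots,y\big).
\]
We may sum over $l$, because the terms of the series for $G$ with $l>\nu$ add up to $O(|t|^{\nu+1})$. We measure the factor $y^{[j_i]}$ in $V$ and all other factors in $W$. Since $e$ and $u$ are flat, $\|e^{[\nu]}\|_H\le L|u^{[\nu]}|$. Consequently
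\begin{equation}\label{nonlin}
X_\nu\le2(1+L)(MA_\nu+Y_\nu),\qquad Y_\nu:=\sum_{i=2}^\nu M^i\sum_{\substack{j_1+\dots+j_i=\nu\\ j_1,\dots,j_i\ge1}}a_{j_1}\cdots a_{j_i}.
\end{equation}

\emph{Step 4: majorants.} Decrease $\delta$ so that $2(1+L)MC\delta^{1/4}\le\frac12$, with $C$ from \eqref{lin}. Then \eqref{lin} and \eqref{nonlin} give $a_\nu\le K(a_{\nu-1}+Y_\nu)$ for $\nu\ge2$, with $K$ independent of $\nu$. For $x>0$, the sums $s_\nu=\sum_{j=1}^\nu a_jx^j$ therefore satisfy
\[
s_\nu\le a_1x+Kxs_{\nu-1}+K\sum_{i\ge2}(Ms_{\nu-1})^i.
\]
Choose $\eps>0$ with $M\eps\le\frac12$ and $2KM^2\eps\le\frac13$. Then choose $x\in(0,\delta)$ with $a_1x\le\eps/3$ and $Kx\le\frac13$. By induction $s_\nu\le\eps$ for all $\nu$, so $a_\nu\le\eps x^{-\nu}$.

Thus $\sum z_\nu t^\nu$ converges in $W$ for $|t|<x$. Its sum equals $z$ on $(-x/2,x/2)$, because
\[
\Big\|z-\sum_{j<\nu}z_jt^j\Big\|_{L^2(-x/2,x/2;V)}\le(x/2)^\nu A_\nu\to0.
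\]
Finally, $u$ is analytic and flat at $0$, so it vanishes near $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
If $t_0\notin\Sw_i$, then near $t_0$ the drug $w_i$ is given by one of the three tame expressions
\begin{equation}\label{regimes}
0,\qquad\overline w_i,\qquad(N_i(z)-\gamma_{i+2})/\gamma_i.
\end{equation}
For (i) we insert these expressions for both drugs into \eqref{evol}, and apply Proposition~\ref{prop:ucp} at $t_0$ with $e=0$ and $N=0$.

For (ii), we replace each drug whose switching function is a component of $\rho$ by its value at $t_0$. For the remaining drug, if there is one, we insert \eqref{regimes}. This defines a tame map $F$. By \eqref{proj}, $|w_i(t)-w_i(t_0)|\le|\rho_i(t)-\rho_i(t_0)|/\gamma_i$. Hence \eqref{abs} holds with $u=\rho-\rho(t_0)$, and Proposition~\ref{prop:ucp} gives (ii).

For (iii), let $t_0\in(0,T)$ be an accumulation point of $\Sw_i$. Then $\rho_i$ is not constant near $t_0$, but it equals $\rho_i(t_0)$ along a sequence of other points tending to $t_0$. This excludes both alternatives in (ii) for $\rho=\rho_i$, so $t_0\in\Sw_{i'}$. Now (ii) gives \eqref{order} for $\rho=(\rho_2,\rho_3)$, and necessarily $c_i=0$. Hence $c_{i'}\ne0$, and $t_0$ is isolated in $Z_{i'}$.
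\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
The sets $\Sw_i$ are closed in $(0,T)$, so the first claim follows from (iii). Let $Z_2\cap Z_3=\emptyset$. By (ii), each point of $Z_i$ is either an interior point, or an isolated point at which \eqref{order} holds. The interior of $Z_i$ is therefore open and closed in $(0,T)$.
\end{proof}

Both proofs used only \eqref{evol} and \eqref{proj}, and no initial or terminal condition.

\section{Uniform bounds on the number of cycles}\label{sec:uniform}
Let $d_i(t)=\operatorname{dist}(\rho_i(t),\Theta_i)$, with $d_i=\infty$ if $\overline w_i=0$.

\begin{thm}\label{thm:uniform}
Assume {\rm(A1)--(A5)} and {\rm(B1)--(B3)}, and fix $w_1$ and all data except the weights. For every $\eta\in(0,T/2)$ there is an integer $N_\eta$ with the following property. Let all weights be at most $1/\eta$, and let $\gamma_2,\dots,\gamma_5\ge\eta$. If a stationary control satisfies
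\begin{equation}\label{margin}
d_2+d_3\ge\eta\quad\text{in }(0,T)
\end{equation}
and $\max_{[\eta,T-\eta]}d_i\ge\eta$, then $Z_i$ has at most $N_\eta$ points in $[\eta,T-\eta]$.
\end{thm}

Condition \eqref{margin} is void for monotherapy. The second condition concerns a single time. Neither restricts the way in which $\rho_i$ meets a threshold. The proof rests on the following substitute for Rolle's theorem.

\begin{prop}\label{prop:split}
Let $(z,F,N)$ and $(z_j,F_j,N_j)$ satisfy \eqref{abs} on a common interval about $0$, with the same $L$ and with real-valued $u$ and $u_j$. Suppose that $z_j\to z$ uniformly in $W$ and $u_j\to u$ uniformly. Suppose also that $F_j,N_j$ are holomorphic and uniformly bounded on a fixed complex neighbourhood of $(0,z(0))$. If $u(t)=ct^m+o(|t|^m)$ with $c\ne0$, then there is a neighbourhood of $0$ in which $u_j$ has at most $m$ zeros for all large $j$.
\end{prop}

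\begin{proof}
For large $j$, Lemma~\ref{lem:frozen} applies to $z_j$ with $\delta$ and $C$ independent of $j$, since the ball in its proof can be centred at $z(0)$. Let $\omega_j$ be the function $\omega$ for $u_j$. We pass to subsequences freely.

\emph{Step 1: blow-ups are polynomials.} Let $a_j\to0$ and $0<\eps_j\to0$. We claim that, along a subsequence, the functions
\[
s\mapsto u_j(a_j+\eps_js)/\omega_j(a_j,\eps_j)
\]
are well defined and converge locally uniformly on $\R$ to a non-zero polynomial of degree at most $m$. We call such a limit a blow-up at $(a_j,\eps_j)$.

Put $\theta=m+\frac12$. Let $M_j$ be the maximum of $R^{-\theta}\omega_j(a_j,R)$ over $[\eps_j,\delta]$, attained at $R_j$. For fixed small $R$ we have $\omega_j(a_j,R)\to\omega(0,R)\ge|c|R^m/2$. Hence $M_j\to\infty$ and $R_j\to0$.

Fix $K\ge1$, and choose $R=2^{-J}\delta\in[8KR_j,16KR_j)$. Let $\xi=N_j\circ\zeta_{a_j,R}$. For real $t$ with $|t-a_j|\le KR_j$, \eqref{fr1} gives $|u_j-\xi|\le CM_jR^{\theta+1/4}$. Telescoping \eqref{fr2} and using Cauchy's estimates gives, for the same $t$,
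\[
|\xi^{(m+1)}|\le C+CM_j\sum_{l<J}(2^{-l}\delta)^{\theta+1/4-m-1}\le C+CM_jR^{-1/4}.
\]
So on this interval $u_j$ differs from a polynomial of degree at most $m$ by $O(M_jR_j^{\theta+1/4})=o(\omega_j(a_j,R_j))$. The functions rescaled at $(a_j,R_j)$ are bounded by $\max(1,|s|)^\theta$. A subsequence therefore converges to a polynomial $P$ of degree at most $m$ with $\max_{[-1,1]}|P|=1$.

If $\eps_j/R_j\to0$, the maximality of $R_j$ gives $|P(s)|\le|s|^\theta$ for all $s$, which is impossible. So $\eps_j/R_j$ has a positive limit along a subsequence, and the claim follows.

\emph{Step 2: counting.} We prove the following by induction on $l$. If $a_j\to0$, $R_j\to0$, and $u_j$ has $l$ distinct zeros at distance $o(R_j)$ from $a_j$, then every blow-up $P$ at $(a_j,R_j)$ vanishes to order at least $l$ at $0$.

This is clear for $l=1$. Let $l\ge2$. We may assume that $a_j$ is one of the $l$ zeros. Let $\delta_j$ be the diameter of this set of zeros, and let $\hat P$ be a blow-up at $(a_j,\delta_j)$. At this scale the zeros converge to at least two distinct points, so each limit point attracts fewer than $l$ of them. The induction hypothesis, applied at each limit point, gives $\deg\hat P\ge l$.

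Suppose that $P$ vanishes to order less than $l$ at $0$. Let $\eps_j$ maximise $R^{1/2-l}\omega_j(a_j,R)$ over $[\delta_j,R_j]$. We have
\[
K^{1/2-l}\max_{|s|\le K}|\hat P|\to\infty\ \text{ as }K\to\infty,\qquad K^{1/2-l}\max_{|s|\le K}|P|\to\infty\ \text{ as }K\to0.
\]
The first limit forces $\eps_j/\delta_j\to\infty$, and the second forces $\eps_j/R_j\to0$. A blow-up at $(a_j,\eps_j)$ is then a non-zero polynomial bounded by $|s|^{l-1/2}$ on all of $\R$. No such polynomial exists, and the induction is complete.

If the proposition were false, then along a subsequence $u_j$ would have $m+1$ distinct zeros tending to $0$. Let $a_j$ be one of them, and let $R_j$ be the square root of their diameter. Steps 1 and 2 give a non-zero polynomial of degree at most $m$ with a zero of order $m+1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Suppose there is a sequence of weights and stationary controls, as in the theorem, for which the number of points of $Z_i$ in $[\eta,T-\eta]$ tends to infinity. By Lemma~\ref{lem:model} we may assume that the weights converge, and that $z_j\to z$ in $W$ locally uniformly in $(0,T)$.

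The limit satisfies \eqref{evol}, \eqref{proj}, \eqref{margin} and $\max_{[\eta,T-\eta]}d_i\ge\eta$. By Corollary~\ref{cor:finite}, its set $Z_i$ has finitely many points in $[\eta,T-\eta]$, each of finite order.

Let $t_0$ be one of them, of order $m$. Then $d_{i'}(t_0)\ge\eta$. So in a fixed neighbourhood of $t_0$ and for large $j$, the other drug is given by the same one of the expressions \eqref{regimes}. Let $\theta_j$ be the threshold of the $j$th problem that converges to $\rho_i(t_0)$, and let $\hat w\in\{0,\overline w_i\}$ be the corresponding dose. By \eqref{proj}, the $i$th drug of the $j$th problem differs from $\hat w$ by at most $|N_i(z_j)-\theta_j|/\eta$. Replacing it by $\hat w$, we obtain \eqref{abs} with $u_j=N_i(z_j)-\theta_j$ and with uniform constants.

By Proposition~\ref{prop:split}, the $j$th problem has at most $m$ threshold times of drug $i$ near $t_0$ for large $j$. By uniform convergence it has none in the rest of $[\eta,T-\eta]$, outside these finitely many neighbourhoods. This is a contradiction.
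\end{proof}

\begin{cor}\label{cor:ends}
Let $i=2$, or let $i=3$ and $\beta>0$. Consider the stationary controls that satisfy \eqref{margin}, with weights as in Theorem~\ref{thm:uniform}. There is an integer $N'_\eta$ such that the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $d_i(T)\ge\eta$, then drug $i$ has at most $N'_\eta$ switching times in $[\eta,T)$.
\item If also $d_i(0)\ge\eta$, then it has at most $N_\eta'$ switching times in $(0,T)$.
\end{enumerate}
In particular, the bound in {\rm(i)} holds for every stationary cytotoxic monotherapy if $\alpha_\Omega=0$, and for every stationary antiangiogenic monotherapy if $\beta>0$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:GLS} and interpolation, $\vp$ is bounded in $C^{1/4}([0,T];L^2)$. Likewise $p$ and $\beta r$ are bounded in $C^{1/4}([0,T];H_{-1})\cap L^\infty(0,T;L^2)$. Moreover, $k(\vp)$ and $h(\vp)$ are bounded in $H^1$. Hence $\rho_i$ is bounded in $C^{1/4}[0,T]$, uniformly over the controls considered. So there is a uniform $\eta'\le\eta/2$ such that $d_i\ge\eta/2$ within distance $\eta'$ of each endpoint at which $d_i\ge\eta$. Apply Theorem~\ref{thm:uniform} with $\eta'$. In the two special cases $\rho_i(T)=0$, so $d_i(T)=\gamma_{i+2}\ge\eta$.
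\end{proof}

\section{Sharpness of the results}\label{sec:sharp}
In this section $|\Omega|=1$, $\beta=B=\lambda_c=0$, $\kappa=1$, $\E^*=\bm0$ and $f=g=k=1$. We choose $\bar\E$ with $|\CC\bar\E|=1$, and $\bm g=-(\CC\bar\E)\bm n$. Then $\bt=-\CC\bar\E$ and $\LL=0$, so (B2) holds. The supply $w_1$ is prescribed, and $\alpha_\Omega=\gamma_2=\gamma_3=1$.

\begin{prop}\label{prop:closed}
Let $K\subset[0,T]$ be closed. There is a monotherapy problem satisfying {\rm(A1)--(A5)}, {\rm(B1)} and {\rm(B2)}, with $\vp_Q,w_1\in C^\infty$, whose unique optimal control has $\{w_2=0\}=K$. Either one of $\vp_Q$ and $w_1$ may be taken to be zero. There is also a monotherapy problem satisfying {\rm(B3)} as well, whose optimal cycles accumulate at $t=0$.
\end{prop}

\begin{proof}
Take the quartic potential, $h=0$, $\chi=\alpha_\E=\overline w_3=0$, $\alpha_Q=\gamma_4=\overline w_2=1$, and spatially constant data. Then $\si=w_1$ and
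\[
\vp'=\lambda_pw_1-\lambda_a-w_2,\qquad-p'=\vp-\vp_Q,\qquad\rho_2=p.
\]
The problem is strictly convex, so $w_2=\PP_{[0,1]}(p-1)$ characterises its minimiser. In each case below we put $\vp_0=\vp(0)$ and $\vp_\Omega=\vp(T)-p(T)$.

Choose $w\in C^\infty[0,T]$ with $0\le w<1$ and zero set $K$. Then $w_2=w$ and $p=1+w$ solve the optimality system for
\[
\lambda_p=\lambda_a=0,\qquad w_1=0,\qquad\vp=-\int_0^tw,\qquad\vp_Q=\vp+w'.
\]
They also solve it for $\lambda_p=1$, $\vp_Q=0$, $\vp=-w'$ and $w_1=\lambda_a+w-w''$, where $\lambda_a$ is so large that $w_1\ge0$.

For the last claim take $\lambda_p=\lambda_a=0$, $w_1=0$ and $\vp_Q=(t\sin\log t)'$. Let $u$ solve the Volterra equation
\[
u(t)=t\sin\log t+\int_0^t(t-s)\,\PP_{[0,1]}(u(s))\,ds.
\]
Then $p=1+u$, $w_2=\PP_{[0,1]}(u)$ and $\vp=-\int_0^tw_2$ solve the optimality system. Moreover $u=t\sin\log t+O(t^3)$.
\end{proof}

We finally show that the exception in Theorem~\ref{thm:structure}(iii) cannot be removed. The example uses $\Psi=0$, which (A2) allows, and a weight $n$ that is rough in $x$.

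\begin{thm}\label{thm:zeno}
There is a strictly convex problem with time-independent data, satisfying {\rm(A1)--(A5)} and {\rm(B1)--(B3)}, whose optimal control has the following property. At some $t_0\in(0,T)$ the drug $w_3$ is switched on, and $w_2$ has infinitely many cycles in every interval $(t_0,t_0+\eps)$.
\end{thm}

\begin{proof}
\emph{Step 1: the problem.} Take $\Psi=0$, $h=\chi=1$, $\lambda_p=\lambda_a=\alpha_Q=0$, $w_1=0$, $\vp_0=0$ and $\alpha_\E=2$. Let $n(x,s)=\vartheta(x)(1-\cos s)$, where $\vartheta$ will be chosen in
\[
X=\Big\{\vartheta\in L^2:0\le\vartheta\le1,\ \int_\Omega\vartheta=\tfrac12\Big\}.
\]
Let $\si^1\in H^1$ solve $(\nabla\si^1,\nabla\zeta)+(\si^1,\zeta)_\Gamma=(1,\zeta)$ for all $\zeta\in H^1$. Define $b\in H_{-1}$ by
\[
\langle b,\zeta\rangle=(\nabla\si^1,\nabla\zeta)=(1,\zeta)-(\si^1,\zeta)_\Gamma.
\]
Then $\si=w_3\si^1$, and
\[
\vp_t+\Delta^2\vp=w_3b-w_2,\qquad-p_t+\Delta^2p=\vartheta\sin\vp,\qquad\rho_2=(1,p),\qquad\rho_3=-\langle b,p\rangle.
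\]
We have $\langle b,1\rangle=0$. Hence $\langle b,\zeta\rangle=(1,\zeta)-\zeta|_\Gamma$ whenever $\zeta$ is constant on $\Gamma$. The trace inequality gives $|\langle b,\zeta\rangle|\le C\|\zeta\|_{L^2}^{1/2}\|\zeta\|_{H^1}^{1/2}$, and so
\begin{equation}\label{bsm}
\|e^{-t\Delta^2}b\|_{L^2}\le Ct^{-1/8}\qquad\text{for }0<t\le T.
\end{equation}
Since $b\in H_{-1}$, we have $\|\vp(t)\|_{H_2}\le C(\overline w_2+\overline w_3)$. Fix $\overline w_2=\overline w_3>0$ so small that $|\vp|\le1$ for all admissible controls. As $1-\cos$ is convex on $[-1,1]$, the cost is strongly convex. Its minimiser is unique and depends continuously on $\gamma_4$ in $L^2(0,T)^2$.

\emph{Step 2: choice of $\vartheta$.} For integers $m\ge1$ and $s>0$ put
\[
I_m(s,\vartheta)=\frac{m+2}{s^{m+2}}\int_0^s(s-t)^{m+1}\langle b,e^{-t\Delta^2}\vartheta\rangle\,dt.
\]
By \eqref{bsm} this is continuous in $\vartheta\in L^2$. If $\vartheta\in X$ is smooth and vanishes near $\Gamma$, then $I_m(s,\vartheta)\to\langle b,\vartheta\rangle=\frac12$ as $s\to0$. If it is smooth and equals $1$ near $\Gamma$, the limit is $-\frac12$. Both classes are dense in the complete metric space $X$. Hence the sets
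\[
\{\vartheta\in X:\pm I_m(s,\vartheta)>\tfrac14\text{ for some }s\in(0,1/j)\},\qquad m,j\ge1,
\]
are open and dense. By Baire's theorem we can fix $\vartheta$ in all of them.

\emph{Step 3: choice of the target and the weights.} Since $b\ne0$ and $\langle b,1\rangle=0$, there is a Neumann eigenfunction $\xi$ with $-\Delta\xi=\lambda\xi$, $\lambda>0$ and $\langle b,\xi\rangle=1$. Take $\vp_\Omega=-K_0+K_1\xi$. By linearity of the equation for $p$,
\[
|\rho_2(t)-K_0|+|\rho_3(t)-K_1e^{-\lambda^2(T-t)}|\le C_1\qquad\text{on }[0,T],
\]
with $C_1$ independent of $K_0$, $K_1$ and the admissible control.

Choose $K_0>C_1$ and $\gamma_5=K_1e^{-\lambda^2T/2}$. Take $K_1$ so large that $\rho_3<\gamma_5$ near $0$ and $\rho_3>\gamma_5$ near $T$. For the optimal control, $\rho_2(0)-\gamma_4$ is continuous in $\gamma_4$. It is non-negative at $\gamma_4=K_0-C_1$ and non-positive at $\gamma_4=K_0+C_1$. We fix $\gamma_4>0$ with $\rho_2(0)=\gamma_4$.

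\emph{Step 4: the pulses.} Let $t_0=\inf\{t:w_3(t)>0\}\in(0,T)$ and $u=\rho_2-\gamma_4$. On $[0,t_0]$ the phase field is spatially constant, and
\[
\vp'=-\PP_{[0,\overline w_2]}(u),\qquad u'=-\tfrac12\sin\vp,\qquad\vp(0)=u(0)=0.
\]
So $\vp=u=0$ there, and $t_0\in Z_2\cap Z_3$. Since $\rho_3$ is not constant near $t_0$, Theorem~\ref{thm:structure}(ii) gives \eqref{order} for $(\rho_2,\rho_3)$, with $c_2=0$. By the definition of $t_0$ we have $c_3>0$. Thus
\[
w_3(t_0+s)=c_3s^m+O(s^{m+1/4})\qquad\text{as }s\downarrow0.
\]
Write
\[
\vp(t_0+s)=\psi(s)-\int_{t_0}^{t_0+s}w_2\,dt,\qquad\psi(s)=\int_0^se^{-(s-t)\Delta^2}b\;w_3(t_0+t)\,dt.
\]
By \eqref{bsm}, $\|\psi(s)\|_{L^2}=O(s^{m+7/8})$. Let $U(s)=\max_{[t_0,t_0+s]}|u|$. Since $w_2\le|u|$, we have $|\sin\vp-\psi|\le\psi^2+sU(s)$. Integrating $u'=-(\vartheta,\sin\vp)$ and using \eqref{bsm} again, we find
\[
u(t_0+s)=-\frac{c_3\,s^{m+2}}{(m+1)(m+2)}\,I_m(s,\vartheta)+O(s^{m+17/8})+O(s^2U(s)).
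\]
As $I_m(s,\vartheta)=O(s^{-1/8})$, it follows that $U(s)=O(s^{m+15/8})$. Both error terms are therefore $o(s^{m+2})$. By Step 2, $u$ takes both signs in every interval $(t_0,t_0+\eps)$. Hence $w_2=\PP_{[0,\overline w_2]}(u)$ has infinitely many cycles there.
\end{proof}

\end{document}
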